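\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tour}{\operatorname{tour}}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}

\begin{document}

\begin{frontmatter}

\title{Spaces of walks that fill an open set of the free space of a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The duality between walks and Lipschitz functions sends each walk on a graph to a point of the free space, its discounted occupation measure. We ask how slowly the weights must decay for these points to fill an open set. For a connected graph with $n$ vertices and weights proportional to $e^{-i/T}$, the answer is governed by the growth of balls, through
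$\Lambda=\sum_v\min_{r\ge1} r/\log_2|B(v,r)|$.
The image has non-empty interior for every $T\ge C\Lambda$. It has volume zero for $T\le c\Lambda$ if the graph is regular or a tree, and for $T\le c\Lambda/\log\log n$ in general. The constants are universal, and the factor $\log\log n$ is optimal. In particular, the transition occurs at $T\asymp n/\log(\Delta+1)$ for all $\Delta$-regular graphs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A trajectory in a network is often judged by the discounted rewards that it collects. Arnau, Gonz\'alez Cort\'es, S\'anchez P\'erez and Sanjuan \cite{agss} have expressed this in terms of Lipschitz duality. Given positive weights $(\tau_i)_i$ of sum one, they pair a walk $w$ on a graph $G$ with a Lipschitz function $\varphi$ by $\langle w,\varphi\rangle=\sum_i\tau_i\varphi(w(i))$. They show in \cite[Lemma 3.3]{agss} that the pairing comes from a Lipschitz map
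$$
\iota\colon W(G)\to\F(G),\qquad \iota(w)=\sum_i\tau_i\,\delta_{w(i)},
$$
from the space of walks to the free space. Thus every walk is a functional on Lipschitz functions. We study the converse question: \emph{when is every functional in some open set given by a walk?} For a finite graph $W(G)$ is a Cantor set, so we are asking when $\iota$ is space-filling. We use geometric weights $\tau_i=(1-\gamma)\gamma^i$, as in the example of \cite{agss} and in reinforcement learning. We write $\gamma=e^{-1/T}$ and call $T$ the \emph{horizon}.

The closest earlier work concerns the complete graph $K_n$, for which the image of $\iota$ is a Sierpi\'nski simplex with overlaps. It is the whole simplex when $\gamma\ge1-1/n$, a fact familiar from repeated games \cite{sorin,fm}, and it has volume zero when $n\gamma^{n-1}<1$. Broomhead, Montaldi and Sidorov \cite{bms} began the study of the range in between, and found interior points for $n=3$ and $\gamma\ge0.648$. For typical values of $\gamma$, the area and the dimension of these planar sets are studied in \cite{jp,hochman}. Hare and Sidorov \cite{hs} obtain interior points of self-affine sets by splitting time into residue classes. Their device adapts to any connected graph with $n$ vertices, but it needs a horizon of order $n$. We know of no previous result that relates the required horizon to the geometry of the graph.

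We show that the relevant quantity is
$$
\Lambda(G)=\sum_{v\in V}\ \min_{r\ge1}\frac{r}{\log_2|B(v,r)|},
$$
which lies between $n/\log_2n$ and $n$. There are universal constants $c,C>0$ such that
\begin{align*}
T\ge C\Lambda(G)\quad&\Longrightarrow\quad \iota(W(G))\text{ has non-empty interior},\\
T\le c\Lambda(G)/\kappa(G)\quad&\Longrightarrow\quad \iota(W(G))\text{ has volume zero}.
\end{align*}
Both statements hold for every $T$, with no exceptional parameters. The factor $\kappa(G)$ is bounded for regular graphs, for trees, and in any class of bounded hyperbolicity. For these graphs the question is thus settled up to a constant. For arbitrary graphs $\kappa(G)=O(\log\log n)$, and we construct graphs for which a loss of this order does occur.

To go below a horizon of order $n$, each visit to a vertex must fix many digits of the corresponding coordinate. These digits are encoded in the time of the visit, and different vertices compete for the same times. We resolve the competition by visiting each vertex twice, in an order obtained by sorting. This step is an elementary relative of M.~Hall's theorem on differences of two permutations \cite{hall}. Rounding errors are carried forward as in R\'enyi's expansions \cite{renyi}, and the visits are arranged in tours with dyadic frequencies, an idea used for patrolling problems in \cite{afs}.

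Section \ref{s2} contains the metric properties of $\Lambda$. The two implications are proved in Sections \ref{s3} and \ref{s4}. In Section \ref{s5} we apply them to several families of graphs and prove the optimality of the factor $\log\log n$. Section \ref{s6} interprets the results in terms of rewards.

We now fix the notation. As in \cite{agss}, the graph $G=(V,E)$ is connected and non-directed, has a loop at each vertex, and carries the shortest path distance $d$. We assume that $2\le n=|V|<\infty$. Balls $B(v,r)$ are closed, degrees do not count loops, and $\Delta$ is the largest degree. The \emph{hyperbolicity} $\eta=\eta(G)$ is the least $\eta\ge0$ such that
$$
d(x,y)+d(z,u)\le\max\{d(x,z)+d(y,u),\,d(x,u)+d(y,z)\}+2\eta
$$
for all vertices $x,y,z,u$. It vanishes for trees.

A walk is a sequence $w(0),w(1),\dots$ with $d(w(i),w(i+1))\le1$. The \emph{length} of a finite walk is its number of terms. Given a base vertex $v_0$, the free space $\F(G)$ has basis $\{\delta_v:v\ne v_0\}$, and $\delta_{v_0}=0$. Our object is the compact set
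$$
X_T(G)=\Big\{(1-\gamma)\sum_{i\ge0}\gamma^i\delta_{w(i)}:w\in W(G)\Big\}\subset\F(G),\qquad\gamma=e^{-1/T}.
$$
The numbers $\sum_{i:\,w(i)=v}\tau_i$, for $v\in V$, add up to one, and any $n-1$ of them are affine coordinates of $\iota(w)$. In particular the choice of $v_0$ is immaterial. We write $\log$ for the natural logarithm, $\lg=\log_2$ and $\D=\{1,2,4,\dots\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{Growth of balls and the cost of a graph}\label{s2}

This section introduces a cost for each vertex. Heuristically, it is the time needed to fix one binary digit of a coordinate: a trip of $r$ steps selects one among $|B(v,r)|$ destinations. We will see that the total cost also controls the time needed to travel around the graph.

\begin{definition}
The \emph{cost} of a vertex is $q(v)=\min_r r/\lg|B(v,r)|$, where $r$ runs over the positive integers. We put $q(A)=\sum_{v\in A}q(v)$ and $\Lambda=\Lambda(G)=q(V)$. For each $v$ we fix a radius $r_v$ that attains the minimum, and write $B_v=B(v,r_v)$.
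\end{definition}

The definition and the bound $|B(v,r)|\le(\Delta+1)^r$ give, for all real $r\ge0$,
\begin{equation}\label{basic}
|B(v,r)|\le2^{r/q(v)},\qquad \frac1{\lg(\Delta+1)}\le q(v)\le\frac1{\lg(\deg v+1)}\le1 .
\end{equation}
Hence $r_v\le\lg|B_v|\le\lg n$ and $n/\lg n\le\Lambda\le n$.

\begin{lemma}\label{local}
Let $v\in V$.
\begin{itemize}
\item[(i)] If $d(x,v)\le4r_v$, then $q(x)\le5q(v)$.
\item[(ii)] $q(B_v)\ge|B_v|/(2\lg|B_v|)\ge r_v/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $B_v\subset B(x,5r_v)$. For (ii), take $x\in B_v$. Then $B_x\subset B(v,r_v+r_x)\subset B(v,2r_vr_x)$, so \eqref{basic} gives $\lg|B_x|\le2r_x\lg|B_v|$. This means that $q(x)\ge1/(2\lg|B_v|)$, and the first inequality follows. The second holds because $3b\ge2(\lg b)^2$ for $b\ge2$.
\end{proof}

For a non-empty set $Z\subset V$, let $\tour(Z)$ be the least length of a closed walk that visits all of $Z$. Put $Z^*=\{v\in V:d(v,Z)\le4r_v\}$, which contains $Z$.

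\begin{lemma}\label{tour}
For every non-empty $Z\subset V$,
$$\tour(Z)\lesssim\Lambda+\min\{|Z^*|,\,|Z|\lg n\}.$$
\end{lemma}
\begin{proof}
For $t\in\D$, let $N_t$ be the number of classes of the equivalence relation on $Z$ generated by $d(z,z')\le8t$. Joining classes by geodesics, one scale after another, we obtain a connected subgraph that contains $Z$ and has at most $8|Z|+\sum_t16t(N_t-1)$ edges. Going around a spanning tree of it gives
\begin{equation}\label{scales}
\tour(Z)\lesssim|Z|+\sum_{t:\,N_t\ge2}tN_t .
\end{equation}

Fix $t$ with $N_t\ge2$. For each class $Y$ put $A_t(Y)=\{x:t<d(x,Y)<4t\}$. These sets are disjoint and contained in $A_t=\{x:t<d(x,Z)<4t\}$. Let $x_0,x_1,\dots$ be a shortest path from $Y$ to $Z\setminus Y$. The $t$ vertices $x_i$ with $2t\le i<3t$ belong to $A_t(Y)$. If such a vertex $x$ is not in $Z^*$, then $r_x<t$, and so $B_x\subset A_t(Y)$.

Scan those of the $t$ vertices that are not in $Z^*$ by decreasing radius, and keep $x$ when $B_x$ misses the balls kept before. Each scanned vertex is within distance $2r_x$ of some kept $x$. As the path is geodesic, a kept $x$ accounts for at most $4r_x+1\le15q(B_x)$ vertices, by Lemma \ref{local}(ii). Thus $t\le|Z^*\cap A_t(Y)|+15q(A_t(Y))$, and adding over the classes,
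\begin{equation}\label{annuli}
tN_t\le|Z^*\cap A_t|+15q(A_t).
\end{equation}
A vertex lies in at most two of the sets $A_t$, so \eqref{scales} and \eqref{annuli} give the bound $\Lambda+|Z^*|$. For the other bound, use $N_t\le|Z|$ when $t<4\lg n$. For the remaining $t$ use \eqref{annuli}, in which $Z^*\cap A_t$ is then empty.
\end{proof}

The \emph{level} of $v$ is the number $k\in\D$ with $k\le\lg|B_v|<2k$. Let $V_k$ be the set of vertices of level $k$. We only consider the levels that occur. They satisfy $2^k\le n$, so there are at most $1+\lg\lg n$ of them.

\begin{proposition}\label{hubs}
There are sets $U_k\subset V_k$, whose elements we call hubs, such that
\begin{itemize}
\item[(i)] each $v\in V_k$ has a hub $u(v)\in U_k$ with $d(v,u(v))\le2r_v$,
\item[(ii)] $|U_k|\le4k2^{-k}\Lambda$, and
\item[(iii)] $\sum_k\tour(U_k)/k\lesssim\Lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
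Scan $V_k$ by increasing radius, and put $v$ in $U_k$ when $B_v$ misses the balls of the hubs of level $k$ already chosen. This gives (i). The balls $B_u$ with $u\in U_k$ are disjoint, and each has cost at least $2^k/(4k)$ by Lemma \ref{local}(ii). This gives (ii).

A hub of level $k$ has cost larger than $1/(2k)$. By Lemma \ref{local}(i), every $v\in U_k^*$ then satisfies $1/k<10q(v)$. As $k$ runs over powers of two, we get $\sum_k|U_k^*|/k\le20\Lambda$. Now (iii) follows from Lemma \ref{tour}.
\end{proof}

\section{Counting walks: images of volume zero}\label{s3}

We prove here that the image is small when the horizon is short. Counting all walks is not enough for this, since a few vertices of large degree may produce many walks without affecting most coordinates. We count instead the patterns of visits to expensive vertices. Put
$$
\kappa=\kappa(G)=\lg\Big(2+\min\Big\{\eta(G),\,\frac{\max q}{\min q}\Big\}\Big).
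$$
By \eqref{basic}, we have $1\le\kappa\le\lg(2+\lg(\Delta+1))$.

The \emph{rank} $\rho(v)$ is the least $k\in\D$ with $q(v)\ge1/k$. It satisfies $1/q(v)\le\rho(v)<2/q(v)$. Let $S_k=\{v:\rho(v)\le k\}$. The \emph{$k$-trace} of a finite walk $w=(w(0),\dots,w(N))$ is obtained by replacing with a blank each $w(t)\notin S_k$ with $0<t<N$.

\begin{lemma}\label{code}
Fix $N\ge1$. One can assign numbers $H_k(w)\ge0$, $k\in\D$, to the walks $w=(w(0),\dots,w(N))$ so that
\begin{itemize}
\item[(i)] $\sum_kH_k(w)/k\lesssim\kappa N$ for every $w$, and
\item[(ii)] for all $k$ and $H$, the walks with $H_k(w)\le H$ have at most $n^22^H$ different $k$-traces.
\end{itemize}
\end{lemma}
\begin{proof}
Reveal first the times $0$ and $N$. Then reveal the other times by increasing rank $\rho_t=\rho(w(t))$, and from left to right within each rank. When $t$ is revealed, let $a<t<b$ be the nearest times revealed before it, and put
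\begin{align*}
g_t&=\min\{t-a,\,b-t\},\\
e_t&=d(w(a),w(t))+d(w(t),w(b))-d(w(a),w(b)).
\end{align*}
Let $f_t$ be $d(w(a),w(t))$ if $g_t=t-a$, and $d(w(t),w(b))$ otherwise. Then $0\le f_t\le g_t$.

We need three estimates. First, revealing $t$ adds $e_t\ge0$ to the sum of the distances between consecutive revealed vertices. Therefore $\sum_te_t\le N$. Second, for an integer $s\ge1$, the times with $g_t\ge s$ are at least $s$ apart from each other and from $0$. There are thus at most $N/s$ of them, whence
$$
\sum_t\log(1+g_t)\le\sum_{s\ge1}\frac Ns\log\Big(1+\frac1s\Big)\le2N,
\qquad
\sum_t\min\{g_t,\eta\}\lesssim N\lg(2+\eta).
$$
Third, the intervals $(a,t]$ belonging to the times of a fixed rank are disjoint. Counting the ranks, we get $\sum_tg_t\le N(2+\lg(\max q/\min q))$.

These estimates show that the numbers $D_t=\min\{2g_t,\,e_t+2\eta\}$ satisfy $\sum_tD_t\lesssim\kappa N$. Define
$$
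H_k(w)=N\lg(64k)+\sum_{t:\,\rho_t\le k}\rho_tD_t .
$$
Then $\sum_kH_k(w)/k=14N+2\sum_tD_t$, which proves (i).

To prove (ii), specify for each $0<t<N$ either the value $\rho_t\le k$ or the fact that $\rho_t>k$. There are at most $(2+\lg k)^N\le(2k)^N$ ways to do so. For the times of rank at most $k$, this fixes the order in which they are revealed and their values of $a$, $b$ and $g_t$. Next specify $e_t$ and $f_t$ for these times. By the first two estimates there are at most $4^N$ choices for $(e_t)$ and $8^N$ choices for $(f_t)$. We have made at most $(64k)^N$ choices in all, and each of them determines $H_k(w)$.

Finally choose $w(0)$, $w(N)$, and the vertices of rank at most $k$ in their order. When the turn of $t$ comes, the data $w(a)$, $w(b)$, $e_t$, $f_t$ determine $\alpha=d(w(a),w(t))$ and $\beta=d(w(t),w(b))$. Two candidates $v,v'$ for $w(t)$ satisfy $d(v,v')\le2f_t\le2g_t$. By the definition of $\eta$, they also satisfy
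$$
d(v,v')\le\alpha+\beta+2\eta-d(w(a),w(b))=e_t+2\eta .
$$
So all candidates lie within distance $D_t$ of one of them, which has rank $\rho_t$. By \eqref{basic} there are at most $2^{\rho_tD_t}$ candidates. Each choice above with $H_k(w)\le H$ therefore yields at most $n^22^H(64k)^{-N}$ traces.
\end{proof}

\begin{theorem}\label{null}
There is a universal constant $c>0$ such that, for every graph $G$ and every $T\le c\Lambda(G)/\kappa(G)$, the upper box dimension of $X_T(G)$ is at most $n-5/4$. In particular, $X_T(G)$ has volume zero in $\F(G)$.
\end{theorem}
\begin{proof}
Let $k$ run over the ranks that occur in $G$. Then
$$\sum_k|S_k|/k\ge\sum_v1/\rho(v)\ge\Lambda/2 .$$
Fix $N$, and let $C_1$ be the constant in Lemma \ref{code}(i). Comparing the two sums, each $w=(w(0),\dots,w(N))$ admits such a $k$ with
$$
H_k(w)\le\frac{2C_1\kappa N|S_k|}{\Lambda}\le\frac{N|S_k|}{4T},
$$
where we take $c=1/(8C_1)$. For a fixed $k$, the walks with this property have at most $n^2\gamma^{-N|S_k|/4}$ different $k$-traces.

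The $k$-trace of the initial segment of an infinite walk determines the coordinates in $S_k$ of its image, up to an error $\gamma^N$. Among them, $\min\{|S_k|,n-1\}\ge|S_k|/2$ are independent. So the images of the walks with a given trace are covered by $C_n\gamma^{-N(n-1-|S_k|/2)}$ sets of diameter $\gamma^N$, where $C_n$ depends only on $n$. Add over the traces and the ranks, and use $|S_k|\ge1$. We find that $X_T(G)$ is covered by $n^3C_n\gamma^{-N(n-5/4)}$ such sets, for every $N$.
\end{proof}

\section{Timing of visits: images with interior}\label{s4}

We now construct walks with a prescribed image. We start from a fixed walk that pauses from time to time, and insert short excursions in the pauses. Only the times of the excursions depend on the point to be represented.

\subsection{Pairs of visits}

The following lemma is the sorting step. If the early visits are well separated and correctly ordered, then the late visits that complete them to prescribed sums are well separated too.

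\begin{lemma}\label{pairs}
Let $0<\varepsilon\le1/4$. Suppose that $0\le\alpha_1\le\dots\le\alpha_m$ and $0\le y_1\le\dots\le y_m$, with $\alpha_m+y_m\le\varepsilon T$. Then the equations
$$
\gamma^{-\alpha_j}+\gamma^{\beta_j}=2-y_j/T
$$
have real solutions $\beta_j$, which satisfy
$$
\alpha_j\le\beta_j\le(1+3\varepsilon)(\alpha_j+y_j),\qquad\beta_{j+1}-\beta_j\ge\alpha_{j+1}-\alpha_j .
$$
\end{lemma}
\begin{proof}
With $u=(\alpha_j+y_j)/T\le\varepsilon$, we have
$$0<2-e^u\le2-y_j/T-\gamma^{-\alpha_j}\le\gamma^{\alpha_j}.$$
So $\beta_j$ exists, and $\alpha_j\le\beta_j\le-T\log(2-e^u)$. The second derivative of $-\log(2-e^u)$ is at most $6$ on $[0,1/4]$, so this function is at most $u+3u^2$ there. This proves the first claim. For the second,
$$
\gamma^{\beta_j}-\gamma^{\beta_{j+1}}\ge\gamma^{-\alpha_{j+1}}-\gamma^{-\alpha_j}\ge(\alpha_{j+1}-\alpha_j)/T,
$$
and $x\mapsto\gamma^x$ is decreasing and $(1/T)$-Lipschitz on $[0,\infty)$.
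\end{proof}

A \emph{batch} at a vertex $u$ is a finite family of finite walks of odd length, called \emph{excursions}, whose first and last terms all belong to one clique containing $u$. The \emph{profile} of an excursion $\omega=(\omega_{-h},\dots,\omega_h)$ is
$$
a(\omega)=\sum_{i=-h}^h\gamma^i(\delta_{\omega_i}-\delta_u)\in\F(G).
$$
If a walk rests at $u$ and we write $\omega$ over it, centred at time $t$, then its image changes by $(1-\gamma)\gamma^ta(\omega)$.

\begin{proposition}\label{windows}
Let $0<\varepsilon\le1/4$, let $w_0\in W(G)$, and consider finitely many batches. Suppose that each batch, with vertex $u$ and total length $p$, is given
\begin{itemize}
\item[(i)] a number $L>1$ with $p+L\le\varepsilon T$, and an integer $M>(1+3\varepsilon)(p+L)$;
\item[(ii)] integers $M\le c_0<c_1<\cdots$ with $c_{i+1}-c_i\le T\log L$, such that $w_0$ equals $u$ on each window $[c_i-M,c_i+M]$.
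\end{itemize}
Suppose that all the windows are pairwise disjoint. Then there are non-degenerate intervals $I_\omega$, depending only on $T$, $L$ and $(c_i)_i$, such that
$$
\iota(w_0)+\sum_\omega\xi_\omega a(\omega)\in X_T(G)\qquad\text{for all choices of }\xi_\omega\in I_\omega .
$$
\end{proposition}
\begin{proof}
The batches can be treated separately. Each excursion enters each window of its batch with a \emph{demand} in $[0,L]$. The demands for the first window are arbitrary, and the later ones are defined below.

In a window with centre $c$, number the excursions so that their demands $y_1,\dots,y_m$ are non-decreasing. Let $2h_j+1$ be their lengths. Put $\alpha_1=h_1+1$ and $\alpha_{j+1}=\alpha_j+h_j+h_{j+1}+1$, so that $\alpha_m+h_m=p$. Take $\beta_j$ from Lemma \ref{pairs}. Write the $j$-th excursion over $w_0$ twice, centred at $c-\alpha_j$ and at $c+\lfloor\beta_j\rfloor$. As the $\alpha_j$ are integers,
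$$\lfloor\beta_1\rfloor\ge\alpha_1,\qquad\lfloor\beta_{j+1}\rfloor-\lfloor\beta_j\rfloor\ge\alpha_{j+1}-\alpha_j .$$
Hence the $2m$ copies are disjoint. They lie strictly inside the window, since $\beta_m+h_m\le(1+3\varepsilon)(p+L)$. By the condition on the end terms, the result is a walk.

Now follow one excursion $\omega$. Let $y^{(i)}$ be its demand in the $i$-th window, and let $s_i,t_i$ be the centres of its two copies. Taking the rounding into account,
\begin{equation}\label{step}
\gamma^{s_i}+\gamma^{t_i}=\gamma^{c_i}\Big(2-\frac{y^{(i)}-\theta_i}{T}\Big)
\end{equation}
with $0\le\theta_i\le1$. We define $y^{(i+1)}=\gamma^{c_i-c_{i+1}}\theta_i$, which lies in $[0,L]$ by (ii). The errors then cancel telescopically:
\begin{equation}\label{telescope}
\sum_{i\ge0}(\gamma^{s_i}+\gamma^{t_i})=2\sum_{i\ge0}\gamma^{c_i}-\frac{\gamma^{c_0}y^{(0)}}T .
\end{equation}
The coefficient of $a(\omega)$ in the image of the final walk is $1-\gamma$ times this number. It depends only on the initial demand of $\omega$, and covers an interval $I_\omega$ as that demand covers $[0,L]$.
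\end{proof}

\subsection{A timetable for an arbitrary graph}

It remains to choose batches whose profiles span $\F(G)$, and a walk that serves them often enough. Large batches need long windows, but they may be served less frequently.

\begin{theorem}\label{interior}
There is a universal constant $C$ such that $X_T(G)$ has non-empty interior in $\F(G)$ for every graph $G$ and every $T\ge C\Lambda(G)$.
\end{theorem}
\begin{proof}
We use the hubs of Proposition \ref{hubs}, and take $\varepsilon=1/4$.

\emph{Excursions.} Fix a spanning tree with root $v_0$. Let $v\ne v_0$ have level $k$ and parent $v'$, and let $x_0,\dots,x_s$ be a geodesic from $u(v)$ to $v$. We assign to the hub $u(v)$ the two excursions
$$
(x_0,\dots,x_s,z,x_s,\dots,x_0),\qquad z\in\{v,v'\}.
$$
Their length is at most $4r_v+3\le7r_v\le14kq(v)\le14k$. Their profiles differ by $\delta_v-\delta_{v'}$, so the profiles of all the excursions span $\F(G)$.

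\emph{Batches.} Put $L_k=2^{k/2}$. At each hub of level $k$, distribute the excursions into batches, closing a batch as soon as its total length $p$ reaches $L_k$. Then $p\le L_k+14k$, and at most one batch per hub has $p<L_k$. Give each batch the parameters $L=L_k$ and $M=\lceil2(p+L_k)\rceil$. Since $2^k\le n$, we have $M\lesssim\sqrt n$.

Take a shortest tour of $U_k$. For each batch of level $k$, insert in it a pause of length $2M+1$ at the corresponding hub. The resulting finite walk $\Gamma_k$ has length
$$|\Gamma_k|\lesssim\tour(U_k)+kq(V_k)+L_k|U_k| .$$
By Proposition \ref{hubs}(ii), $L_k|U_k|\le4k2^{-k/2}\Lambda$. Together with Proposition \ref{hubs}(iii), this gives
\begin{equation}\label{load}
\sum_k|\Gamma_k|/k\lesssim\Lambda .
\end{equation}

\emph{Laps.} Without cutting any pause, split $\Gamma_k$ into $k$ consecutive and possibly empty pieces, numbered $0,\dots,k-1$, each of length at most $|\Gamma_k|/k+O(\sqrt n)$. For $i\ge0$ we build the $i$-th lap as follows. From each $\Gamma_k$ select the piece with number $i\bmod k$. Let $Z$ consist of $v_0$ and the initial vertices of the non-empty selected pieces. Follow a shortest tour of $Z$ from $v_0$ to $v_0$. On first reaching the initial vertex of a selected piece, run through that piece forwards and then backwards.

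We have $|Z|\le2+\lg\lg n$, so $|Z|(\sqrt n+\lg n)\lesssim n/\lg n\le\Lambda$. By Lemma \ref{tour} and \eqref{load}, each lap has length at most $C_0\Lambda$, where $C_0$ is a universal integer. Let $P\ge C_0\Lambda$ be an integer. Extend each lap to length $P$ by waiting at $v_0$, and concatenate the laps to obtain $w_0$.

The windows of a batch are the occurrences of its pause in the forward runs. For a batch of level $k$ there is one every $k$ laps. If $T\ge6P$, consecutive centres therefore differ by at most
$$
(k+1)P\le2kP\le T\,\frac{k\log2}2=T\log L_k .
$$
Moreover $p+L_k\le M\le P\le T/4$. So Proposition \ref{windows} applies, and $X_T(G)$ contains the image of a non-degenerate box under a surjective affine map. Such a set has interior points. The choice $P=\lceil C_0\Lambda\rceil$ finishes the proof.
\end{proof}

\begin{remark}\label{idle}
The construction works for all integers $P\ge C_0\Lambda$ and all $T\ge6P$. After its first $C_0\Lambda$ terms, each lap rests at $v_0$ and meets no window. This idle time can be used for other purposes, and we will do so in Theorem \ref{sharp}.
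\end{remark}

\section{Applications: critical horizons and optimality}\label{s5}

We do not know whether the size of $X_T(G)$ is monotone in $T$, so we consider two critical horizons:
\begin{align*}
T_-(G)&=\inf\{T:X_T(G)\text{ has positive volume}\},\\
T_+(G)&=\sup\{T:X_T(G)\text{ has empty interior}\}.
\end{align*}
Theorems \ref{null} and \ref{interior} locate both of them.

\begin{corollary}\label{main}
Every graph satisfies
$$
\frac{\Lambda(G)}{\lg(2+\lg n)}\le\frac{\Lambda(G)}{\kappa(G)}\lesssim T_-(G)\le T_+(G)\lesssim\Lambda(G).
$$
For trees, both critical horizons are $\asymp\Lambda(G)$. For $\Delta$-regular graphs, both are $\asymp n/\lg(\Delta+1)$.
\end{corollary}
\begin{proof}
Only the last two assertions need a comment. Trees have $\eta=0$. In a regular graph, \eqref{basic} shows that $q$ is constant and equal to $1/\lg(\Delta+1)$.
\end{proof}

Thus, at a given size and degree, an expander and a regular graph of very large diameter need the same horizon up to a constant.

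For an irregular example, consider the tree formed by $m\ge2$ paths of $s$ edges with a common end, where $1\le s\le\lg m$. Around a vertex at distance $j$ from the centre, the balls of radius $r\le j$ have at most $2r+1$ points. The ball of radius $j+1$ has at least $m$ points, and $\lg n\asymp\lg m$. So the cost of this vertex is $\asymp(j+1)/\lg m$, and both critical horizons are $\asymp ms^2/\lg m$. The number of walks grows at least like $m^{N/2}$, so counting all of them gives a lower bound that is too small by a factor of order $s$.

For complete graphs the method also gives a good explicit constant.

\begin{proposition}\label{complete}
As $n\to\infty$,
$$\frac{n-1}{\log n}\le T_-(K_n)\le T_+(K_n)\le(2+o(1))\frac n{\log n}.$$
\end{proposition}
\begin{proof}
The first inequality is the volume argument of \cite{bms}: the set $X_T(K_n)$ is the union of $n$ copies of itself scaled by $\gamma$. For the last one, let $n$ be large, $\ell=\log n$ and $T\ge n/\ell$. Take $w_0$ constant at $v_0$, and use the other vertices as excursions of length one. Their profiles form a basis. Split them into $\lceil\ell^2\rceil+1$ batches of size at most $n/\ell^2$, and put
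$$\varepsilon=2/\ell,\qquad L=n/\ell^3,\qquad M=\lfloor(1+3\varepsilon)(n/\ell^2+L)\rfloor+1.$$
Assign consecutive windows to the batches in cyclic order. The period is $(2+o(1))n$, and $\log L=(1-o(1))\ell$. Proposition \ref{windows} gives the result.
\end{proof}

We finally show that the factor $\kappa$ in Corollary \ref{main} cannot be removed. In the following graphs, a walk serves many cheap vertices on its way to an expensive one, and it does so at about $\lg\lg n$ scales at once.

\begin{theorem}\label{sharp}
There are graphs $G$ with arbitrarily many vertices for which
$$T_+(G)\lesssim\frac{\Lambda(G)}{\lg\lg n}.$$
\end{theorem}
\begin{proof}
Fix an integer $J\ge2$. For $1\le j\le J$ put $\ell_j=4^{J+j}$ and $m_j=2^{\ell_j}$. Let
$$
\Omega=\prod_{j=1}^J\{0,\dots,m_j-1\},\qquad Q=48\cdot8^{J+1},\qquad R=Q|\Omega| .
$$

\emph{Sites and switches.} We mark some points of the cycle $\mathbb Z_Q$. The point $0$ is a \emph{switch} of order $J+1$. For $j=J,\dots,1$ in turn, a multiple $s$ of $48\cdot8^j$ is a \emph{site} of order $j$ if, for all $i>j$, its distance to every site and switch of order $i$ exceeds $2\cdot4^i2^j$. In that case $s\pm8^j$ are switches of order $j$, and $[s-8^j,s+8^j]$ is the \emph{arc} of $s$.

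There are at most $3\cdot8^{J+1-i}$ marked points of order $i$. Each excludes at most $1+4^{i-j}/12$ of the $8^{J+1-j}$ candidates of order $j$. The excluded proportion is therefore at most
$$\sum_{h\ge1}3\cdot8^{-h}(1+4^h/12)=\frac37+\frac14<1.$$
So there are $\gtrsim Q8^{-j}$ sites of order $j$. The construction has two further properties.
\begin{itemize}
\item[(a)] For all $i$ and $j$, a switch of order $i$ and a site of order $j$ are at distance at least $4^i2^j$. (For $i<j$, note that $2\cdot4^j2^i-8^i\ge4^i2^j$.)
\item[(b)] Arcs of the same order are disjoint, and an arc contains no marked point of larger order.
\end{itemize}

\emph{The graph.} The \emph{core} $G_0$ has a vertex $v_0$ at position $0$, and vertices $(p,x)$ at positions $1\le p<Q$, with \emph{state} $x\in\Omega$. We join $v_0$ to all vertices at positions $1$ and $Q-1$, and $(p,x)$ to $(p+1,x)$. If $p$ is a switch of order $j\le J$, we also join any two vertices at position $p$ whose states differ only in the $j$-th coordinate.

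To obtain $G$ we add \emph{tips}. Take a site $s$ of order $j$, a choice of coordinates $x'=(x_i)_{i\ne j}$, and an integer $1\le a\le m_j/16$. For these data add a bundle of $\ell_j$ tips of order $j$. Each is adjacent just to the two vertices $(s,x)$ that extend $x'$ and have $x_j\in\{2a-1,2a\}$. There are $\gtrsim R\ell_j8^{-j}$ tips of order $j$. Also $\lg n\asymp16^J$, so $J\asymp\lg\lg n$.

\emph{The cost.} Let $v$ be a tip of order $j$, and let $r\ge1$. Let $i$ be the largest order of a switch within distance $r$ of its site, or $0$ if there is none. Among the core vertices of $B(v,r)$, the position takes at most $2r+1$ values, and each coordinate of index larger than $i$ takes at most two values. Each core vertex is adjacent to at most $\ell_J$ tips. Using (a) when $i\ge1$, we get
$$
\lg|B(v,r)|\le\lg(2r+1)+J+\lg(1+\ell_J)+\sum_{h\le\min\{i,J\}}\ell_h\ \lesssim\ 4^J2^{-j}r .
$$
Thus $q(v)\gtrsim8^j/\ell_j$. The tips of each order have total cost $\gtrsim R$, and so $\Lambda(G)\gtrsim JR$. It remains to prove that $T_+(G)\lesssim R$.

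\emph{Passes.} We have $\Lambda(G_0)\le R$. Apply Remark \ref{idle} to $G_0$ with $P=(C_0+3)R$ and any $T\ge6P$. Replace the last $3R$ terms of each lap by $|\Omega|$ \emph{passes}. A pass goes through the positions $0,\dots,Q-1$ and spends three units of time at each. At a switch it may change its state, and at a site it may spend the middle unit on an adjacent tip.

Label the passes of a lap by $z\in\Omega$ in lexicographic order, with $z_1$ most significant. The pass $z$ leaves $v_0$ in the state $z$. On entering the arc of a site $s$ of order $j$, it applies a permutation $\pi$ to its $j$-th coordinate. On leaving the arc, it restores that coordinate. The permutation may depend on the lap, on $s$, and on the other current coordinates $x'$. In each lap we choose these permutations by decreasing order $j$.

By (b), any two arcs are nested or disjoint, and the other arcs that contain the entrance of the arc of $s$ have larger order. So the map from $z$ to the state on arrival at this entrance is a permutation of $\Omega$. It fixes the first $j$ coordinates, and depends only on choices of larger order.

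Fix the lap, $s$ and $x'$. For each value of $z_j$, exactly one pass arrives with other coordinates $x'$, and it has $z_i=x_i$ for $i<j$. The passes with given $z_1,\dots,z_j$ fill a time interval of length $g=3Qm_{j+1}\cdots m_J$. Hence the times at which our $m_j$ passes can visit a tip at $s$ are
$$
\sigma_b\in[c+bg,\,c+(b+1)g),\qquad-m_j/2\le b<m_j/2 .
$$
Here $c$ does not depend on any of the permutations, and it grows by $P$ from one lap to the next.

\emph{Serving the tips.} In each lap we serve one tip from each of the $m_j/16$ bundles associated with $(s,x')$. The tips of a bundle take turns, so each is served every $\ell_j$ laps. Every tip carries a demand in $[0,gm_j/16]$, which is initially arbitrary. Number the tips being served so that their demands $y_h$ are non-decreasing, and put $\alpha_h=c-\sigma_{-2h}$. Then
$$\alpha_1>g,\qquad\alpha_{h+1}-\alpha_h>g,\qquad\alpha_h+y_h\le3gm_j/16\le T/4.$$
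Lemma \ref{pairs}, with $\varepsilon=1/4$, gives numbers $\beta_h\in(g,gm_j/2)$ that are more than $g$ apart. So the indices $b_h=\lfloor\beta_h/g\rfloor-1$ are distinct and lie in $[0,m_j/2)$, and
$$0\le\beta_h-(\sigma_{b_h}-c)\le2g .$$
Choose $\pi$ so that the passes with indices $-2h$ and $b_h$ go to the two neighbours of the $h$-th tip, and let them visit it. The rest of our $m_j$ passes visit no tip at $s$.

Each tip now satisfies \eqref{step} with $0\le\theta_i\le2g$ and $c_{i+1}-c_i=\ell_jP$. Its next demand $\gamma^{-\ell_jP}\theta_i$ is at most $2ge^{\ell_j/6}\le gm_j/16$, so the process continues forever. By \eqref{telescope}, the coordinates of all the tips can be prescribed independently in non-degenerate intervals.

\emph{Adjusting the core.} Write $\F(G)=F_0\oplus F_1$, where $F_0$ is spanned by the core vertices and $F_1$ by the tips, and use the supremum norm of the coordinates. Let $Y$ be the set of images of the walks just built. It is bounded, and its projection to $F_1$ contains a box. All these walks have the same windows in the core. So Proposition \ref{windows} gives a single ball $A$ of $F_0$, of some radius $2\varrho>0$, with $Y+A\subset X_T(G)$.

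Split $Y$ into finitely many sets of diameter less than $\varrho$. One of them has a projection $Y_1\subset F_1$ whose closure has interior points. Adding $A$ to this set, we see that $X_T(G)\supset A'\times Y_1$ for a ball $A'$ of $F_0$ of radius $\varrho$. As $X_T(G)$ is closed, it has non-empty interior. Therefore $T_+(G)\le6P\lesssim R\lesssim\Lambda(G)/J$.
\end{proof}

\section{Potential applications: exact targets without randomization}\label{s6}

In problems with several discounted rewards, one usually allows random strategies, which makes the set of occupation measures convex \cite{altman}. Our results measure the horizon needed to do without randomization on some open set of targets. Let $\varphi_1,\dots,\varphi_{n-1}$ be a basis of the Lipschitz functions that vanish at $v_0$. If $T\ge C\Lambda(G)$, then every vector in some open subset of $\mathbb R^{n-1}$ is exactly the vector of returns $(\langle w,\varphi_j\rangle)_j$ of a single walk. That walk is generated window by window, by sorting and rounding. In the notation of \cite{agss}, every element of $\F(G)$ is then a positive multiple of a difference $w_1\circleddash w_2$ of two walks. If instead $T\le c\Lambda(G)/\kappa(G)$, almost no vector of returns is attained.

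We have not determined the critical horizons up to a constant for all graphs. By Theorem \ref{sharp}, this requires a finer invariant than $\Lambda$. We also leave open whether $T_-(G)\asymp T_+(G)$ always holds. Corollary \ref{main} bounds their ratio by a multiple of $\kappa(G)$.

\begin{thebibliography}{99}

\bibitem{afs} S. Alamdari, E. Fata, S.L. Smith, Persistent monitoring in discrete environments: minimizing the maximum weighted latency between observations, Int. J. Robot. Res. 33 (2014) 138--154.

\bibitem{altman} E. Altman, Constrained Markov Decision Processes, Chapman \& Hall/CRC, 1999.

\bibitem{agss} R. Arnau, A. Gonz\'alez Cort\'es, E.A. S\'anchez P\'erez, S. Sanjuan, Metric spaces of walks and Lipschitz duality on graphs, arXiv:2508.19709.

\bibitem{bms} D. Broomhead, J. Montaldi, N. Sidorov, Golden gaskets: variations on the Sierpi\'nski sieve, Nonlinearity 17 (2004) 1455--1480.

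\bibitem{fm} D. Fudenberg, E. Maskin, On the dispensability of public randomization in discounted repeated games, J. Econom. Theory 53 (1991) 428--438.

\bibitem{hall} M. Hall, Jr., A combinatorial problem on abelian groups, Proc. Amer. Math. Soc. 3 (1952) 584--587.

\bibitem{hs} K.G. Hare, N. Sidorov, Multidimensional self-affine sets: non-empty interior and the set of uniqueness, arXiv:1506.08714.

\bibitem{hochman} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$, arXiv:1503.09043.

\bibitem{jp} T. Jordan, M. Pollicott, Properties of measures supported on fat Sierpinski carpets, Ergodic Theory Dynam. Systems 26 (2006) 739--754.

\bibitem{renyi} A. R\'enyi, Representations for real numbers and their ergodic properties, Acta Math. Acad. Sci. Hungar. 8 (1957) 477--493.

\bibitem{sorin} S. Sorin, On repeated games with complete information, Math. Oper. Res. 11 (1986) 147--160.

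\end{thebibliography}

\end{document}
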